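# A Short Proof of the Consistency Criterion for Probabilistic Databases with Conflict Hypertrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flesca, Furfaro and Parisi studied probabilistic databases under denial constraints. They showed that, if the conflict hypergraph is a hypertree (connected and γ-acyclic), the database is consistent exactly when the tuple probabilities in each hyperedge $e$ sum to at most $|e|-1$. We give a short proof from the definitions. One induction assigns intervals to the tuples so that every hyperedge forms an interval, and a randomly shifted copy of the integers then gives a model. A similar construction proves their criterion for rings in which no tuple lies in three hyperedges. This proviso is automatic for rings with at least four hyperedges, and cannot be dropped for rings with three.

*Keywords:* probabilistic databases, denial constraints, γ-acyclicity, systematic sampling

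## 1. Introduction

A probabilistic database (PDB) specifies how likely each tuple is, while denial constraints specify which tuples cannot occur together. The database is *consistent* if some probability distribution over possible worlds respects both specifications. Flesca, Furfaro and Parisi [9] proved that deciding consistency is NP-complete. Their central positive result concerns the case where the minimal forbidden sets of tuples form a hypertree: there, consistency amounts to one inequality per forbidden set.

These inequalities are necessary by the union bound. The work lies in building a single distribution that avoids all the forbidden sets at once. We first show our construction on a small instance.

### Motivating Example

Let $t_1,\dots,t_5$ have probabilities $\frac12,\frac34,\frac34,\frac12,\frac14$, and let the forbidden sets be $\{t_1,t_2,t_3\}$, $\{t_2,t_3,t_4\}$ and $\{t_3,t_5\}$. Give each tuple an interval whose length is the probability that the tuple is *absent*:

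| $t_1$ | $t_2$ | $t_3$ | $t_4$ | $t_5$ |
|---|---|---|---|---|
| $[0,\frac12)$ | $[\frac12,\frac34)$ | $[\frac34,1)$ | $[1,\frac32)$ | $[1,\frac74)$ |

The intervals of each forbidden set fit end to end and have total length $1$. Draw $u$ uniformly from $[0,1)$, and discard the tuples whose intervals contain $u$ or $u+1$. Every forbidden set then loses a tuple. The surviving world is $\{t_2,t_3\}$, $\{t_1,t_3,t_4\}$ or $\{t_1,t_2,t_4,t_5\}$, with probability $\frac12$, $\frac14$ and $\frac14$ respectively. This gives the prescribed marginals.

### Main contribution

We give new proofs of the two main structural criteria of [9].

1. *Hypertrees.* We prove [9, Theorem 2] in full, for hyperedges and intersections of any size and for arbitrary real probabilities. The only lemma says that intervals like those above always exist. The reason is that a smallest nonempty intersection of two hyperedges behaves like a single cut node. No external result is used.
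2. *Rings.* Using arcs of a circle in place of intervals, we prove [9, Theorem 3] for rings in which no tuple lies in three hyperedges. The proviso excludes only certain rings with three hyperedges, for which the criterion can fail.

Section 5 compares the argument with the original one and with others that can be assembled from the literature.

## 2. Fundamental notions

### 2.1. Hypergraphs and hypertrees

A *hypergraph* $H=\langle N,E\rangle$ has a finite set $N$ of nodes and a set $E$ of nonempty subsets of $N$, called hyperedges or *edges*. Given $S\subseteq N$, two edges $e,f$ are *linked outside $S$* if there is a sequence of edges $e=g_0,\dots,g_k=f$, with $k\ge0$, in which every two consecutive edges share a node not in $S$.

**Definition 1 (Hypertree).** $H$ is *acyclic* if no two distinct edges $e,f$ with $e\cap f\ne\emptyset$ are linked outside $e\cap f$. A *hypertree* is a connected acyclic hypergraph.

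This is the definition in [9, Section 2.2], and the acyclicity notion is Fagin's γ-acyclicity [8]. The requirement $e\cap f\neq\emptyset$ is left implicit in [9]; including it can only enlarge the class that we treat.

Deleting edges, or deleting nodes from all edges, preserves acyclicity: a forbidden link in the smaller hypergraph would also be one in the original.

### 2.2. Rings

A *ring* is a hypergraph whose edges can be listed cyclically as $e_1,\dots,e_m$, with $m\ge3$, so that two distinct edges meet exactly when they are consecutive. Its node set is the union of its edges. If $m\geq4$, no three edges meet pairwise, so no node lies in three edges.

## 3. PDBs under integrity constraints

A PDB $D^p$ is a finite set $N$ of tuples, each with a probability $p(t)\in[0,1]$. A *possible world* is a subset of $N$.

Let $\mathcal{IC}$ be a set of denial constraints. We use only two properties of them: the empty world satisfies them, and adding tuples never removes a violation. The *conflict hypergraph* $HG(D^p,\mathcal{IC})=\langle N,E\rangle$ has the minimal violating worlds as its edges. Thus a world satisfies $\mathcal{IC}$ exactly when it contains no edge.

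**Definition 2 (Model).** A *model* is a probability distribution on the worlds satisfying $\mathcal{IC}$ under which each tuple $t$ is present with probability $p(t)$. If a model exists, $D^p$ is *consistent*, written $D^p\models\mathcal{IC}$.

We work with the probabilities of absence, $q(t)=1-p(t)$, and write $q(X)=\sum_{t\in X}q(t)$ for $X\subseteq N$.

## 4. Consistency checking

### 4.1. New notations and a preliminary result

In this subsection, $q$ is any assignment of nonnegative weights to the nodes, possibly exceeding $1$. All intervals have the form $[a,b)$ with $a\le b$.

**Definition 3 (Layout).** A *layout* assigns to each node $t$ an interval $I_t\subseteq\mathbb R$ of length $q(t)$ so that, for each edge $e$, the union $\bigcup_{t\in e}I_t$ is an interval of length $q(e)$.

Nodes with no common edge may receive overlapping intervals, as $t_4$ and $t_5$ do in the motivating example.

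**Lemma 1.** *Every acyclic hypergraph with nonnegative node weights has a layout.*

*Proof.* We use induction on the number of edges. Nodes in no edge can be placed anywhere. If the edges are pairwise disjoint, place the intervals of each edge end to end. Otherwise, choose distinct edges $e,f$ such that $S=e\cap f$ is nonempty and has as few nodes as possible.

*Every edge that meets $S$ contains $S$.* Suppose that $g$ meets $S$ without containing it, so that $g\neq e,f$. The set $g\cap e$ is nonempty, hence $|g\cap e|\ge|S|>|g\cap S|$. So $g$ shares a node outside $S$ with $e$, and likewise with $f$. The sequence $e,g,f$ contradicts acyclicity.

*We may therefore assume that $S=\{s\}$.* Keep one node $s\in S$, give it weight $q(S)$, and delete the other nodes of $S$. The hypergraph stays acyclic and its edges stay distinct. A layout of it gives a layout of the original hypergraph: cut $I_s$ into one interval of the required length for each node of $S$.

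*Now split at $s$.* Let $E_1$ consist of the edges linked to $e$ outside $\{s\}$, and let $E_2$ consist of the other edges. Then $e\in E_1$, and $f\in E_2$ by acyclicity. By the definition of $E_1$, the only node that occurs in both parts is $s$. Each part is acyclic and has fewer edges than the whole, so it has a layout. Translate one of these layouts until the two copies of $I_s$ coincide. Together they form the required layout. ∎

### 4.2. Tractability of hypertrees

**Theorem 1** ([9, Theorem 2]). *Suppose that $HG(D^p,\mathcal{IC})$ is a hypertree. Then $D^p\models\mathcal{IC}$ if and only if every edge $e$ satisfies*

$$\sum_{t\in e}p(t)\le|e|-1,\qquad\text{that is,}\qquad q(e)\ge1. \tag{1}$$

*Proof.* (⇒) In a model, some tuple of $e$ is absent with probability $1$. The union bound gives $q(e)\ge1$.

(⇐) By Lemma 1, there is a layout for the weights $q=1-p$. Draw $u$ uniformly from $[0,1)$ and take the world

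$$w(u)=\{\,t\in N : I_t\cap(u+\mathbb Z)=\emptyset\,\}.$$

The interval $I_t$ has length $q(t)\le1$, so it meets $u+\mathbb Z$ with probability $q(t)$. Hence $t\in w(u)$ with probability $p(t)$.

For each edge $e$, the interval $\bigcup_{t\in e}I_t$ has length $q(e)\ge1$, so it always meets $u+\mathbb Z$. Hence $w(u)$ contains no edge, and its distribution is a model. ∎

Given a conflict hypertree, consistency can thus be checked with $O(\sum_{e\in E}|e|)$ arithmetic operations.

**Remark 1.** For any acyclic conflict hypergraph, the world $w(u)$ has the prescribed marginals whether or not (1) holds. It contains an edge $e$ with probability $\max\{0,1-q(e)\}$. By the union bound this is the least possible value, and it is attained for all edges at once.

### 4.3. Rings

Rings need one more inequality. The proof is in Appendix A.

**Theorem 2** (cf. [9, Theorem 3]). *Suppose that $HG(D^p,\mathcal{IC})=\langle N,E\rangle$ is a ring with $m$ edges in which no tuple lies in three edges. Then $D^p\models\mathcal{IC}$ if and only if every edge satisfies (1) and*

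$$\sum_{t\in N}p(t)\le|N|-\lceil m/2\rceil,\qquad\text{that is,}\qquad q(N)\ge\lceil m/2\rceil. \tag{2}$$

**Remark 2.** The assumption that no tuple lies in three edges is not stated in [9]. It matters only for $m=3$, and there it cannot be omitted. The edges $\{z,a\},\{z,b\},\{z,c\}$ meet pairwise, so they satisfy the definition of a ring. They also form a hypertree. With $p(z)=\frac14$ and $p(a)=p(b)=p(c)=\frac34$, the database is consistent by Theorem 1, although $q(N)=\frac32<2$.

## 5. Related work

We consider first the work on databases and probabilistic logic, and then the combinatorial work.

*DB and AI setting.* Consistency checking is a case of probabilistic satisfiability [11]. Andersen and Pretolani [1] treated a narrower kind of hypertree, in which two edges share at most one node.

The proof of Theorem 1 in [9] starts from a structure theorem of D'Atri and Moscarini [7] and continues with three inductions:

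- The first finds a removable edge whose intersections with the other edges are nested [9, Proposition 1].
- The second moves probability among four classes of worlds, to minimize the probability that certain tuples occur together [9, Lemma 1].
- The third attaches one edge at a time by merging two distributions.

The proof above has one induction and needs none of these steps. It splits the hypergraph at a smallest intersection, which exists trivially, so no removable edge has to be found. Its partial solutions are joined by a translation, so no distribution is ever modified. For rings, [9] repeatedly expands a formula for minimum probabilities along a chain of edges, whereas Appendix A gives the model directly.

*Combinatorial setting.* We know of no later proof written for Theorem 1, but it can be derived from known theory in the following ways.

First, γ-acyclic hypergraphs are β-acyclic [8] and hence balanced. The covering polyhedron of a balanced hypergraph is integral [4, 10], and integrality yields a distribution with the required marginals [14, Theorem 1]. This route covers more hypergraphs than ours. Indeed, Matuschke [15] shows that the simultaneous optimum of Remark 1 is attainable for all marginals exactly on balanced hypergraphs. A complete proof along this route must, however, establish the integrality theorem, decompose a point of the polyhedron, and then adjust the marginals.

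Second, one can replace [7] by another elimination theorem, such as the nest-point theorem of Brouwer and Kolen [6]. Brault-Baron [5] gives simplified proofs of such theorems. The existence of an elimination order is then a separate result, to be proved before the construction of a model begins.

Third, and closest to Lemma 1, Apollonio, Caramia and Franciosa [2] study bipartite distance-hereditary graphs, which are the incidence graphs of γ-acyclic hypergraphs. Using the Bandelt–Mulder construction theorem and series-parallel graphs, they represent these graphs by directed paths in an arborescence. Weighted distances from the root turn such a representation into a layout. Lemma 1 is therefore a metric form of known structure, and our contribution is its direct proof and its use for consistency. The ingredients of that proof also have precedents. Merging nodes that lie in the same edges is a reduction rule of D'Atri and Moscarini (see [5, 8]), and a related description of cut nodes is [2, Lemma 3].

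Selecting items by laying intervals end to end and intersecting them with $u+\mathbb Z$ is Madow's systematic sampling [12]. Describing a distribution by subsets of $[0,1)$ is the basis of Zuckerberg's method for convex-hull proofs [16]. That method was simplified in [13], and Bärmann and Schneider [3] apply it to interval matrices, among other examples. Matuschke [14, Theorem 4] uses intervals positioned by shortest-path distances for systems of paths. Finally, winding arcs around a circle, as in Appendix A, is the customary way to color an odd cycle fractionally.

## 6. Conclusions and future work

The hypertree criterion follows from two observations. A γ-acyclic hypergraph can be laid out on the line for any nonnegative node weights, and a half-open interval of length at least $1$ meets every translate of the integers. We have not treated the query-evaluation results of [9]. It would be interesting to know whether layouts also give simple descriptions of the extreme probabilities of query answers.

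## Appendix A. Proof of Theorem 2

(⇒) Inequality (1) follows from the union bound, as before. A world satisfying $\mathcal{IC}$ omits a tuple from each of the $m$ edges. Each tuple lies in at most two edges, so the world omits at least $\lceil m/2\rceil$ tuples. In a model, the expected number of omitted tuples is $q(N)$, which gives (2).

(⇐) We assign to each tuple $t$ a finite union of arcs $A_t\subseteq\mathbb R/\mathbb Z$, of total length $q(t)$, so that the sets of each edge cover the circle. For a uniformly random point $u$ of the circle, the world $\{t:u\notin A_t\}$ then gives a model.

Take indices modulo $m$. Let $C_i=e_i\cap e_{i+1}$, and let $B_i$ be the set of tuples lying only in $e_i$. These $2m$ sets are disjoint and cover $N$, and $e_i=C_{i-1}\cup B_i\cup C_i$. Put

$$h_i=\tfrac12\bigl(q(C_{i-1})+q(C_i)\bigr),\qquad b_i=q(B_i).$$

Inequality (1) says that $2h_i+b_i\ge1$, so $h_i+b_i\ge\frac12$. Inequality (2) says that $\sum_i(h_i+b_i)\ge\lceil m/2\rceil$. Since $m/2\le\lceil m/2\rceil$, we can choose numbers $d_i$ with

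$$\tfrac12\le d_i\le h_i+b_i,\qquad \sum_{i=1}^m d_i=\lceil m/2\rceil.$$

Each $d_i$ is at most $1$, because the others sum to at least $(m-1)/2$.

Let $c_i=d_1+\dots+d_i$, viewed as a point of the circle. The sum of all the $d_i$ is an integer, so $c_m=c_0=0$. Place the arcs $A_t$, for $t\in C_i$, end to end in a block of length $q(C_i)$ centered at $c_i$. The block wraps around the circle if necessary.

The points $c_{i-1}$ and $c_i$ divide the circle into two parts, of lengths $d_i$ and $1-d_i\le d_i$. The blocks of $C_{i-1}$ and $C_i$ extend into each part from opposite ends, by a combined length of $h_i$. So the length that they leave uncovered is at most

$$\max\{0,\,d_i-h_i\}+\max\{0,\,1-d_i-h_i\}=\max\{0,\;d_i-h_i,\;1-2h_i\}\le b_i.$$

Divide the uncovered set among the tuples $t\in B_i$, giving each a share of length at most $q(t)$. Enlarge each share to a set $A_t$ of length exactly $q(t)$, which is possible because $q(t)\le1$. The sets of $e_i$ now cover the circle, for every $i$. ∎
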